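# Polynomial-Time Sequential Monte Carlo for Typical Data in Hidden Markov Models That Are Nearly Linear in the Kalman Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when the posterior law of the whole trajectory of a high-dimensional nonlinear system can be sampled at polynomial cost. The noise is additive, Gaussian and nondegenerate. The observations come from the model, and errors are averaged over them. Suppose that the model differs from a linear system with detectability constant $\kappa$ by maps that are $\gamma$-Lipschitz in the metric of the linearized (Kalman) proposal. We prove a weak Poincaré inequality for the posterior with constant $80/\kappa$ and remainder $(n/\kappa)^Ce^{-c\kappa^3/\gamma^2}$. Here $n$ is the number of states and observations plus the logarithm of the sensor gain. Consequently, if $\gamma\le c\kappa^{3/2}/\sqrt{\log(n/\kappa\epsilon)}$, a sequential sampler with tempering and Metropolis moves reaches total variation error $\epsilon$ at cost polynomial in $n/\kappa\epsilon$. We assume no bound on second derivatives, no log-concavity, no spatial locality and no stability of the dynamics. A logarithm is unavoidable: for every $q$, a nonlinearity of size $K_q(\log n)^{-1/4}$ can force every black-box algorithm to make more than $n^q$ model evaluations.

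*Keywords:* Hidden Markov model, sequential Monte Carlo methods, curse of dimensionality, weak Poincaré inequality, Kalman preconditioning

## 1. Introduction

Accounting for the material in a chemical plant means estimating functionals of a large, nonlinear and partly observed state. Zeng and Anitescu [1] model this task by a hidden Markov model. They apply sequential Monte Carlo (SMC) methods in which a linearized model preconditions the sampling, and they ask for an a priori guarantee of tractability. Their variance bounds control the number of time steps but not the dimension. Their maximum likelihood proposal also requires a unique mode with a definite Hessian.

The dimension is the harder obstacle. Importance weights collapse in large systems, for the bootstrap proposal [2] and for the locally optimal one [3]. Positive results are known for product targets [4] and for spatially local, weakly interacting models [5].

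Nearly linear models have been studied through Gaussian approximation. The ensemble Kalman filter is accurate when the nonlinearity is small in the supremum norm [6], and the Laplace approximation is accurate under dimension-dependent bounds on third derivatives [7]. Both leave a bias that more computation does not remove. Polynomial-time sampling results for nonlinear inverse problems [8, 9] rely on local log-concavity and a good initializer, which is available for particular equations [10]. Without an initializer, local samplers can take exponential time [11].

In this paper we ask the following. *How far from a Kalman model can a system be before some state functional becomes intractable?* We measure the distance by a Lipschitz constant $\gamma$ alone. For Gaussian noise, data generated by the model, and a detectable linear reference with fixed $\kappa$, we show two things.

1. If $\gamma\le c(\log n)^{-1/2}$, every bounded path functional can be estimated to any fixed accuracy at polynomial cost (Theorems 1 and 2).
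2. If $\gamma(\log n)^{1/4}\to\infty$, no black-box algorithm achieves this for all such models, even with $\kappa=1/4$ (Theorem 3).

The first result allows arbitrarily informative observations and unstable dynamics. When the full state is measured accurately enough, it allows arbitrary Lipschitz dynamics. We know of no earlier polynomial guarantee for these classes. We do not close the gap between the exponents $1/2$ and $1/4$.

The proof has two main steps. First, the second-derivative term in the Hessian of the log posterior, although unbounded, is negligible as a quadratic form for typical data. This is a local statement and does not exclude distant modes. Second, as the data are revealed, the mass trapped in distant modes is almost a supermartingale. It starts near zero and therefore stays small.

Several tools are borrowed.

- Moves within SMC go back to [12], and tempering by adding noise to the data is used in [13].
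- Weak Poincaré inequalities are developed in [14]. The closest work in method is [15], which derives them for spherical spin glasses from covariance bounds by stochastic localization [16, 17] and uses them for annealing. Our Lemma 3 and Theorem 2 follow that scheme.
- Lemma 4 adapts the blockwise use of Bochner's formula [18] and the missing information principle [19].
- Triangular polynomial expansions related to the one in Lemma 2 appear in [20].
- The lower bound embeds a version of tensor PCA [21].

## 2. The Statistical Model

### 2.1. Hidden Markov Model

We consider states $x_i\in\mathbb R^{n_x}$ and observations $z_i\in\mathbb R^{n_z}$, $0\le i\le k$, with

$$x_0=\mu_0,\qquad x_{i+1}=M_i(x_i)+\mu_{i+1},\tag{1}$$

$$z_i=H_i(x_i)+\nu_i.\tag{2}$$

The $\mu_i$ and $\nu_i$ are independent standard normal vectors. Any model with additive nondegenerate Gaussian noise takes this form after an affine change of variables.

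We compare (1)–(2) with a linear model given by matrices $F_i$ and $A_i$. Set $M_k=F_k=0$, and define

$$D_i(x)=\big(M_i(x)-F_ix,\;H_i(x)-A_ix\big),\qquad \Lambda_i=I+A_i^TA_i+F_i^TF_i .$$

**Assumption 1.** *For some $\gamma>0$ and all $i,x,v$,*

$$|D_i(x+v)-D_i(x)|^2\le\gamma^2\big(|v|^2+|A_iv|^2\big).\tag{3}$$

We call the norm on the right the Kalman metric. In the original variables its matrix is $Q_i^{-1}+A_i^TR_i^{-1}A_i$, the precision of the linearization proposal in [1, eq. (21)].

**Assumption 2.** *For some $\kappa\in(0,1]$, all $j\le k$ and all $v_0,\dots,v_j$,*

$$\sum_{i=0}^j\big(|v_i-F_{i-1}v_{i-1}|^2+|A_iv_i|^2\big)\ge\kappa\sum_{i=0}^jv_i^T\Lambda_iv_i.\tag{4}$$

Terms with index $-1$ are zero throughout. Assumption 2 concerns only the linear model. Section 4.1 shows that it holds uniformly in $k$ for a detectable system.

### 2.2. The Estimation Problem

We wish to compute $I(\phi)=\mathbb E[\phi(x_{0:k})\mid z_{0:k}]$ for bounded $\phi$. This includes cumulative functionals $\sum_i\psi(x_i)$ and terminal functionals $\psi(x_k)$. The symbol $\mathbb E$ includes the average over data generated by (1)–(2). The size of the problem is

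$$n=(k+1)(n_x+n_z)+\log\big(2+\max_i\|A_i\|^2\big).\tag{5}$$

The letters $c$ and $C$ denote positive universal constants. For a probability density $\pi\propto e^{-V}$, we write $\mathcal E_\pi(f)=\pi(|\nabla f|^2)$ and $\mathcal L=-\Delta+\nabla V\cdot\nabla$. For smooth $V$ and $f\in C_c^\infty$, Bochner's formula [22] reads

$$\pi\big((\mathcal Lf)^2\big)=\pi\big(|\nabla^2f|^2+\nabla^2V[\nabla f,\nabla f]\big).\tag{6}$$

Every supremum over test functions below can be restricted to a countable dense family. Near-maximizers can therefore be chosen measurably in the data.

## 3. The Sequential Monte Carlo Method

Until Theorem 1 we suppose that Assumptions 1 and 2 hold with $\gamma\le\kappa/80$.

### 3.1. Generating the Intermediate Distributions

Each observation is revealed gradually. For $s\in[0,1]$, let $z_j(s)$ be $sz_j$ plus an independent standard Brownian bridge. Then $z_j(s)-sH_j(x_j)$ is a Brownian motion independent of the states.

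At *stage* $(j,s)$ the target $\pi_{j,s}$ is the law of $x_{0:j}$ given $z_{0:j-1}$ and the path of $z_j(\cdot)$ up to $s$. Its density is proportional to $e^{-|\Phi|^2/2}$, where

$$\Phi(x)=\Big(\big(x_i-M_{i-1}(x_{i-1})\big)_{i\le j},\ \big(z_i-H_i(x_i)\big)_{i<j},\ s^{-1/2}z_j(s)-s^{1/2}H_j(x_j)\Big).$$

The last entry is omitted if $s=0$. At the true path, $\Phi$ is a standard normal vector of dimension at most $n$.

At this stage we use the norm

$$|v|_*^2=\sum_{i<j}v_i^T\Lambda_iv_i+|v_j|^2+s|A_jv_j|^2.\tag{7}$$

*Derivatives, $\mathcal E$ and $\mathcal L$ at a stage are always taken in blockwise linear coordinates that make (7) Euclidean.*

The map $\Phi$ is the sum of a linear map $\Phi_0$ and a remainder that is $\gamma$-Lipschitz for (7). Clearly $|\Phi_0v|^2\le2|v|_*^2$. Combining (4) for $j-1$ with $|v_j|^2\le2|v_j-F_{j-1}v_{j-1}|^2+2|F_{j-1}v_{j-1}|^2$ gives $|\Phi_0v|^2\ge\kappa|v|_*^2/3$. Hence

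$$\tfrac13\sqrt\kappa\,|x-x'|_*\le|\Phi(x)-\Phi(x')|\le2|x-x'|_*.\tag{8}$$

Fix a parameter $b\ge2$, and put $\delta=e^{-b/2}$, $R^2=5nb$ and $\eta=\sqrt\kappa/(2000nb)$. A standard normal vector of dimension at most $n$ has norm greater than $R$ with probability at most $\delta^2$ [23]. For each $j$ we move from $s=0$ to $s=1$ by the steps

$$s'=\min\Big\{1,\ s+\eta^2\big(s+(1+\|A_j\|^2)^{-1}\big)\Big\}.\tag{9}$$

The total number of stages is $J\le Cn^4b^2/\kappa$. In one step the squared norm (7) grows by a factor of at most 2.

**Lemma 1.** *Let $\pi=\pi_{j,s}$ and $\pi'=\pi_{j,s'}$, where the step is (9) or a shorter one. With probability at least $1-4\delta$, there is a function $\chi$ with values in $[0,1]$ and $|\nabla\chi|\le2$ such that*

$$\pi(\chi<1)\le\delta,\qquad\pi'(\chi<1)\le\delta,\qquad\tfrac14\le\frac{d\pi'}{d\pi}\le4\ \text{ on }\{\chi>0\}.\tag{10}$$

*Proof.* Take $\chi=\min\{1,(R+1-|\Phi|)_+\}$, with $\Phi$ from stage $(j,s)$. Let $X$ be the true path. Both $\pi(\chi<1)$ and $\pi'(\chi<1)$ have mean $\mathbb P(|\Phi(X)|>R)\le\delta^2$. Let $\zeta$ be the normalized Brownian increment on $[s,s']$. With probability at least $1-4\delta$, the first two bounds in (10) hold, $\chi(X)=1$, and $|\zeta|\le R$.

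We have

$$\frac{d\pi'}{d\pi}(x)\propto\exp\Big(-\tfrac12\big|\zeta+\sqrt{s'-s}\,\big(H_j(X_j)-H_j(x_j)\big)\big|^2\Big).$$

By (3) and (9), the map $\sqrt{s'-s}\,H_j$ is $3\eta$-Lipschitz. By (8), the set $\{\chi>0\}$ has diameter at most $12R/\sqrt\kappa$. On this set the exponent therefore differs from $-|\zeta|^2/2$ by at most $72\eta R^2/\sqrt\kappa\le1/4$. Both measures give the set mass at least $1/2$, and $2e^{1/2}<4$. This proves the last bound. $\square$

### 3.2. Generating the Moves by Linearization

Each particle draws its own bridges, starts from $x_0\sim\mathcal N(0,I)$, and visits the stages in order.

1. On passing from $(j,s)$ to $(j,s')$, it makes $T=\lceil e^b\rceil$ Metropolis steps with target $\pi_{j,s'}$. Each step stays put with probability $1/2$. Otherwise it proposes $x+\beta\zeta$, where $\beta=1/(4R^2)$ and $\zeta$ is standard normal for the norm (7).
2. On passing from $(j,1)$ to $(j+1,0)$, it appends a state drawn from (1).

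The estimate $I^{\rm smc}(\phi)$ is the average of $\phi$ over $N$ independent particles. The linear model serves only as a preconditioner. No weights, resampling or derivatives of $M_i$ and $H_i$ are needed.

### 3.3. A Single Weak Observation

We first study an auxiliary static problem. Let $U\in\mathbb R^d$ and $\xi$ be independent standard normal vectors, and let $Y=D(U)+\xi$. The map $D$ is $L$-Lipschitz and smooth, with bounded derivatives of every positive order. Only $L$ will enter the estimates.

**Lemma 2.** *For $0<a\le1/20$,*

$$\mathbb E\big(\|\mathrm{Cov}(U\mid Y)\|_{\rm op}-1-20a\big)_+\le36\,d\,a^{-2}\,4^{-a^2/L^2}.\tag{11}$$

*Proof.* We work in $L^2$ of the pair $(U,\xi)$, with norm $\|\cdot\|$. A star denotes the adjoint. Let $\mathsf N=\nabla_\xi^*\nabla_\xi$, whose eigenvalues are the Hermite degrees in $\xi$, and let $S=2^{-\mathsf N}$. By Mehler's formula, $Sf(u,\xi)=\mathbb Ef(u,\xi/2+\sqrt3\,\xi'/2)$ with $\xi'$ standard normal.

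Put $\partial_t=\nabla_u-t\,\nabla D^T\nabla_\xi$. Then $\partial=\partial_1$ is the gradient in $u$ at fixed $Y$. The operator $\mathcal L=\partial^*\partial$ acts, for each value of $Y$, as the generator of the posterior. Its kernel consists of the functions of $Y$. Since $S\nabla_\xi=2\nabla_\xi S$,

$$S\partial=\partial_2S,\qquad S\partial^*=\partial_{1/2}^*S.\tag{12}$$

These identities hold on test functions and extend by density and duality.

Let $K=\lfloor a^2/L^2\rfloor$, so that $L\sqrt K\le a$, and suppose first that $K\ge1$. Splitting at degree $K$ gives, for scalar or vector $f$,

$$\|(\mathsf N+1)^{1/2}Sf\|\le\sqrt{2K}\,\big(\|Sf\|+2^{-K}\|f\|\big).\tag{13}$$

*Step 1.* Let $f$ be in the domain of $\partial$, with $\mathbb E[f\mid Y]=0$, and put $h=Sf$. Let $p(\xi)$ be the projection of $\mathbb E[h\mid\xi]$ on polynomials of degree at most $K$.

On these polynomials the map $Q\mapsto\mathbb E\,Q(D(U)/2+\cdot)$ is the identity plus a map that lowers the degree. It is therefore invertible. Choose $Q$ so that $q=Q(D(U)/2+\xi)$ satisfies $\mathbb E[q\mid\xi]=p$. The Gaussian Poincaré inequality in $u$ gives

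$$\|q-p\|\le\|\nabla_uq\|\le\tfrac L2\|\nabla_\xi q\|\le\tfrac a2\|q\|,$$

so $\|q-p\|\le a\|p\|$.

By Mehler's formula, $Sq$ is a function of $Y$. Thus $\langle h,q\rangle=0$, and $\|p\|^2=\langle h,p-q\rangle$ gives $\|p\|\le a\|h\|$. Applying the Poincaré inequality to $h$, we get

$$\|h\|\le\|\nabla_uh\|+a\|h\|+2^{-K}\|f\|.$$

By (12), $\|\nabla_uh\|\le\|S\partial f\|+2L\|\nabla_\xi h\|$. With (13), this yields

$$(1-4a)\|Sf\|\le\|S\partial f\|+2\cdot2^{-K}\|f\|.\tag{14}$$

*Step 2.* For a vector field $\omega$, let $\mathrm{curl}\,\omega=\nabla_u\omega-(\nabla_u\omega)^T$, measured in the Hilbert–Schmidt norm. Gaussian integration by parts gives

$$\|\nabla_u^*\omega\|^2=\|\omega\|^2+\|\nabla_u\omega\|^2-\tfrac12\|\mathrm{curl}\,\omega\|^2.$$

Applying this to each Hermite component in $u$, we obtain

$$\|\omega\|\le\|\nabla_u^*\omega\|+2^{-1/2}\|\mathrm{curl}\,\omega\|$$

for every $\omega\in L^2$ whose weak divergence and curl are in $L^2$.

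Take $f$ in the domain of $\mathcal L$ and $\omega=S\partial f=\partial_2Sf$. The components of $\partial_2$ commute, so the matrix $\partial_2\omega$ is symmetric. Hence $\|\mathrm{curl}\,\omega\|\le4L\|\nabla_\xi\omega\|$. By (12),

$$\nabla_u^*\omega=S\mathcal Lf+\tfrac12\nabla_\xi^*(\nabla D\,\omega).$$

Because $\nabla D$ does not depend on $\xi$, the last term has norm at most $\frac L2\|(\mathsf N+1)^{1/2}\omega\|$. Now (13) gives

$$(1-5a)\|S\partial f\|\le\|S\mathcal Lf\|+2^{-K}\|\partial f\|.\tag{15}$$

*Step 3.* Let $\Pi$ be the spectral projection of $\mathcal L$ on $(0,1-10a]$, and let $\theta$ be the operator norm of $S\Pi$. A unit vector $f$ in the range of $\Pi$ has $\|\partial f\|\le1$ and $\|S\mathcal Lf\|\le(1-10a)\theta$. By (14) and (15),

$$(1-9a)\theta\le(1-10a)\theta+3\cdot2^{-K}.$$

Therefore $\theta\le6a^{-1}2^{-a^2/L^2}$. This bound is trivial if $K=0$.

Since $SU_l=U_l$, we have $\|\Pi U_l\|\le\theta$ for each coordinate $l$. For almost every $Y$, the spectral theorem gives, simultaneously for all unit vectors $v$,

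$$\mathrm{Var}(v\cdot U\mid Y)\le\frac1{1-10a}+\sum_l\mathbb E\big[(\Pi U_l)^2\mid Y\big].$$

The first term is at most $1+20a$, and the sum has mean at most $d\theta^2$. $\square$

**Lemma 3.** *For $0<\tau\le1$, with the supremum over $f\in C_c^\infty$ such that $|f|\le1$,*

$$\mathbb E\sup_f\Big\{\mathrm{Var}(f(U)\mid Y)-(1+\tau)\,\mathbb E\big[|\nabla f(U)|^2\mid Y\big]\Big\}\le Cd\,\tau^{-2}e^{-c\tau^2/L^2}.$$

*Proof.* Put $a_0=\tau/200$. We may assume $a_0\ge L$, since otherwise the claim is trivial. By monotone convergence, it suffices to treat a function $f(u,Y)$ that is selected by $Y$ from a finite family.

Let $y_t=tU+B_t$, where $B$ is an independent Brownian motion. Set $V(t)=\mathbb E\,\mathrm{Var}(f\mid Y,y_t)$. The filtering equation [24] represents $\mathbb E[f\mid Y,y_t]$ as a Brownian integral with integrand $\mathrm{Cov}(f,U\mid Y,y_t)$. Hence

$$-V'(t)=\mathbb E|\mathrm{Cov}(f,U\mid Y,y_t)|^2\le\mathbb E\big[\|\mathrm{Cov}(U\mid Y,y_t)\|_{\rm op}\mathrm{Var}(f\mid Y,y_t)\big].$$

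Given $y_t$, the vector $U$ is normal with covariance $I/(1+t)$. After rescaling, Lemma 2 applies with Lipschitz constant $L/\sqrt{1+t}$. Taking $a=a_t=a_0(1+t)^{-1/4}$, we get

$$-V'(t)\le\frac{1+20a_t}{1+t}V(t)+\frac{36d}{(1+t)a_t^2}\,4^{-a_0^2\sqrt{1+t}/L^2}.$$

The integrating factor is at most $(1+t)e^{80a_0}\le(1+t)(1+\tau)$. Therefore

$$V(0)\le(1+\tau)\limsup_{t\to\infty}tV(t)+Cd\,a_0^{-2}4^{-a_0^2/L^2}.$$

Finally, $V(t)\le\mathbb E\big(f(U,Y)-f(y_t/t,Y)\big)^2$. By dominated convergence, $\limsup tV(t)\le\mathbb E|\nabla_uf|^2$. $\square$

### 3.4. The Second-Derivative Term of the Hessian

We return to the hidden Markov model, whose observations are not weak. Splitting the noise separates a strong linear observation from a weak nonlinear one. In Lemmas 4 and 5 we assume that the $D_i$ are smooth with bounded derivatives. Theorem 1 removes this assumption.

**Lemma 4.** *At each stage, with $\pi=\pi_{j,s}$, there is a function $\Xi\ge0$ of the data with $\mathbb E\,\Xi\le Cn\kappa^{-2}e^{-c\kappa^3/\gamma^2}$ such that*

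$$\pi\big((\mathcal Lf)^2\big)\ge\frac\kappa{20}\,\mathcal E_\pi(f)-\Xi\tag{16}$$

*for all smooth $f$ in the domain of $\mathcal L$ with $|f|\le1$.*

*Proof.* The drift of $\mathcal L$ grows at most linearly, so multiplying by cutoffs reduces the claim to $f\in C_c^\infty$.

For $i<j$, write $Y_i=(x_{i+1},z_i)=B_ix_i+D_i(x_i)+\xi_i$, where $B_i$ stacks $F_i$ and $A_i$. For $i=j$, use instead $Y_j=z_j(s)/\sqrt s$, $B_j=\sqrt sA_j$ and $D_j=\sqrt s(H_j-A_j)$. This last observation is absent if $s=0$. In all cases the $i$th block of (7) is $I+B_i^TB_i$, and $D_i$ is $\gamma$-Lipschitz for it.

The Hessian of $|\Phi|^2/2$ is $\nabla\Phi^T\nabla\Phi$ minus the block diagonal matrix with blocks $\xi_i\cdot\nabla^2D_i(x_i)$. Put $\tau=\kappa/80$. By (6) and (8),

$$\pi\big((\mathcal Lf)^2\big)\ge\Big(\frac\kappa9-4\tau\Big)\mathcal E_\pi(f)-\sum_i\pi\big(G_i(f,\xi_i)\big),\tag{17}$$

where $\nabla_i$ is the gradient in $x_i$ and

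$$G_i(f,\xi)=\xi\cdot\nabla^2D_i[\nabla_if,\nabla_if]-|\nabla_i^2f|^2-4\tau|\nabla_if|^2.$$

Given the data and all other states, the law of $x_i$ depends only on $(x_{i-1},Y_i)$. It therefore suffices to prove

$$\mathbb E\sup_f\mathbb E\big[G_i(f,\xi_i)\mid x_{i-1},Y_i\big]\le Cn_x\tau^{-2}e^{-c\tau^3/\gamma^2},\tag{18}$$

where $f$ now depends on $x_i$ alone. We then take for $\Xi$ the conditional expectation, given the data, of the sum of these suprema.

Fix $x_{i-1}$ and drop the index $i$. Write $\xi=\xi'+\xi''$, with independent normal summands of covariances $(1-\tau)I$ and $\tau I$. Set

$$Y'=Bx+\xi',\qquad Y''=D(x)+\xi''.$$

Then $Y=Y'+Y''$ and $\mathbb E[\xi''/\tau\mid x,Y]=\xi$. Since $G$ is affine in $\xi$, the left side of (18) is at most $\mathbb E\sup_f\tilde\pi\big(G(f,\xi''/\tau)\big)$, where $\tilde\pi$ is the law of $x$ given $(Y',Y'')$.

Given $Y'$, the state $x$ is normal. In our coordinates its precision $P$ satisfies $I\le P\le(1-\tau)^{-1}I$. Moreover, $Y''/\sqrt\tau$ is an observation of $x$ with standard noise and Lipschitz constant $\gamma/\sqrt\tau$. Lemma 3 gives

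$$\mathrm{Var}_{\tilde\pi}f\le(1+\tau)\mathcal E_{\tilde\pi}(f)+\tilde\Xi,$$

where $\tilde\Xi\ge0$ has mean bounded as in (18). Let $\tilde{\mathcal L}$ be the generator of $\tilde\pi$. Young's inequality gives

$$2\mathcal E_{\tilde\pi}(f)=2\tilde\pi\big((f-\tilde\pi f)\tilde{\mathcal L}f\big)\le\frac{\mathrm{Var}_{\tilde\pi}f}{1+\tau}+(1+\tau)\,\tilde\pi\big((\tilde{\mathcal L}f)^2\big).$$

It follows that $\tilde\pi((\tilde{\mathcal L}f)^2)\ge(1-\tau)\mathcal E_{\tilde\pi}(f)-\tilde\Xi$.

The Hessian of $-\log\tilde\pi$ is $P+\tau^{-1}\nabla D^T\nabla D-\tau^{-1}\xi''\cdot\nabla^2D$. Since $\gamma\le\tau$, its first two terms sum to at most $(1+3\tau)I$. Formula (6) for $\tilde\pi$ now yields

$$\tilde\pi\big(G(f,\xi''/\tau)\big)\le(1-\tau)\mathcal E_{\tilde\pi}(f)-\tilde\pi\big((\tilde{\mathcal L}f)^2\big)\le\tilde\Xi.$$

This proves (18). $\square$

### 3.5. Convergence Results

Inequality (16) alone does not imply mixing. A mixture of two distant normal laws satisfies it with a tiny $\Xi$. We next show that such a mixture is unlikely to develop as the data arrive.

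Call $f$ *slow* for $\pi$ if $0\le f\le1$ and $\mathcal E_\pi(f)\le\delta$. Let $\mathrm{dev}_\pi f=\min_t\pi(|f-t|)$; the minimum is attained at any median. Define the trapped mass

$$m(\pi)=\sup\{\mathrm{dev}_\pi f:\ f\text{ is slow for }\pi\}\le\tfrac12.$$

Call a stage *regular* if $\Xi\le\kappa\delta/40$. Let $p_*$ bound the probability that any given stage is not regular.

**Lemma 5.** *(i) At a regular stage, every $f$ with values in $[0,1]$ is within $L^2(\pi)$ distance $\sqrt{40\,\mathcal E_\pi(f)/\kappa}$ of a slow function. (ii) At every stage, $\mathbb E\,m(\pi)\le CJ(\sqrt\delta/\kappa+p_*)$.*

*Proof.* (i) Let $f_t=e^{-t\mathcal L}f$ and $E(t)=\mathcal E_\pi(f_t)$. For $t>0$ the function $f_t$ is smooth and has values in $[0,1]$, and $E(t)\to0$ as $t\to\infty$. While $E(t)\ge\delta$, inequality (16) gives $\|\mathcal Lf_t\|^2\ge\kappa E(t)/40$. Hence

$$-\frac d{dt}\sqrt{E(t)}=\frac{\|\mathcal Lf_t\|^2}{\sqrt{E(t)}}\ge\sqrt{\frac\kappa{40}}\,\Big\|\frac{d}{dt}f_t\Big\|.$$

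Integrating up to the first time at which $E(t)\le\delta$ proves (i). In particular,

$$\mathrm{dev}_\pi f\le m(\pi)+\sqrt{40\,\mathcal E_\pi(f)/\kappa}.\tag{19}$$

(ii) Put $\alpha=\sqrt\delta/\kappa$. The initial law is standard normal, so its trapped mass is at most $\alpha$. Let $\pi$ and $\pi'$ be consecutive targets, with $\pi$ regular, and write $m=m(\pi)$.

*Prediction step.* Let $g$ be slow for $\pi'=\pi_{j+1,0}$. Put $\bar g(x)=\mathbb Eg(x,M_j(x_j)+\mu)$, with $\mu$ standard normal. The Gaussian Poincaré inequality gives $\pi'(|g-\bar g|)\le\sqrt\delta$.

Applying (4) to vectors supported at $j$ gives $\Lambda_j\le(I+A_j^TA_j)/\kappa$. The map $x\mapsto(x,M_j(x_j)+\mu)$ is therefore $\sqrt{3/\kappa}$-Lipschitz between the two norms (7). Thus $\mathcal E_\pi(\bar g)\le3\delta/\kappa$, and (19) gives

$$m(\pi')\le m+C\alpha.\tag{20}$$

*Observation step.* Suppose that $m\le1/20$. Using only the old data, choose a slow $f_0$ with $\mathrm{dev}_\pi f_0\ge m-\alpha$. Let $h_0=|f_0-t_0|$, where $t_0$ is a $\pi$-median of $f_0$. We claim that, on the event (10),

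$$m(\pi')\le\pi'(h_0)+C\alpha.\tag{21}$$

Let $g$ be slow for $\pi'$. By (10) and the comparison of consecutive norms, $f_1=\chi g$ has $\mathcal E_\pi(f_1)\le24\delta$. Let $h_1=|f_1-t_1|$, where $t_1$ is a $\pi$-median of $f_1$.

For $l=0,1$, the two functions $\min\{1,(f_l-t_l)_\pm/(500\alpha)\}$ have median zero. Applying (19) to them gives

$$\pi(h_l\ge500\alpha)\le2m+\frac{2\sqrt{960}}{500}<\frac14.$$

So $h=\max(h_0,h_1)$ has a median in $[0,500\alpha]$. Also $\mathcal E_\pi(h)\le25\delta$, and (19) gives $\pi(h)\le m+C\alpha$. Since $\pi(h_0)\ge m-\alpha$,

$$\pi\big((h_1-h_0)_+\big)=\pi(h)-\pi(h_0)\le C\alpha.$$

Using (10) once more, we obtain

$$\mathrm{dev}_{\pi'}g\le\pi'(|g-t_1|)\le\delta+\pi'(h_0)+4\pi\big((h_1-h_0)_+\big).$$

This proves (21).

Both $\pi$ and $\pi'$ are true posteriors. Hence the conditional mean of $\pi'(h_0)$ given the old data is $\pi(h_0)\le m$. This is the step that makes the errors add rather than multiply.

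Let $\bar m=\min(m,1/20)$, which cannot increase at a step where $m>1/20$. By (20), (21) and Lemma 1, each step increases $\mathbb E\bar m$ by at most $C\alpha+4\delta+p_*$. Summing over the steps and using $m\le10\bar m$ proves (ii). A stage off the grid is reached by shortening the last step. $\square$

The lemmas combine into the following theorem.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $\pi$ be the target at any stage, for example $p(x_{0:k}\mid z_{0:k})$. Let $f$ be a measurable function of the path and the data, with values in $[0,1]$, that is uniformly Lipschitz in the path. Then, with the gradient taken in the norm (7),*

$$\mathbb E\,\mathrm{Var}_\pi f\le\frac{80}\kappa\,\mathbb E\,\mathcal E_\pi(f)+\delta_*,\qquad\delta_*=\Big(\frac n\kappa\Big)^Ce^{-c\kappa^3/\gamma^2}.\tag{22}$$

*Proof.* We may assume that $\kappa^3/\gamma^2$ exceeds a large constant, since otherwise $\delta_*\ge1$ for suitable $C$. In particular, $\gamma\le\kappa/80$.

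Suppose first that the $D_i$ are smooth with bounded derivatives. Take $b=c\kappa^3/\gamma^2$, with $c$ from Lemma 4. Markov's inequality allows $p_*=Cn\kappa^{-3}\delta$. A slow function has variance at most $m(\pi)$. At a regular stage, Lemma 5(i) therefore gives

$$\mathrm{Var}_\pi f\le\frac{80}\kappa\mathcal E_\pi(f)+2m(\pi).$$

By Lemma 5(ii), $2\mathbb Em(\pi)+p_*\le(n/\kappa)^Cb^2e^{-b/4}$. This proves (22) after adjusting the constants.

In general, mollify the $D_i$, which preserves (3). The joint densities of states and data converge pointwise, hence in total variation. The right side of (22) converges because $\nabla f$ is bounded. The left side converges because it is the infimum of $\mathbb E(f-h)^2$ over $[0,1]$-valued functions $h$ of the data. $\square$

**Theorem 2.** *Let $0<\epsilon<1$, and suppose that Assumptions 1 and 2 hold with*

$$\gamma\le\frac{c\,\kappa^{3/2}}{\sqrt{\log(n/\kappa\epsilon)}}.\tag{23}$$

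*Run the method of Section 3.2 with $b=C\log(n/\kappa\epsilon)$. Each particle uses a number of evaluations of $M_i,H_i$ and of arithmetic operations that is polynomial in $n/\kappa\epsilon$. Its law $\hat p$ given the data satisfies*

$$\mathbb E\,\|\hat p-p(\cdot\mid z_{0:k})\|_{\rm TV}\le\epsilon.$$

*Hence $\mathbb E|I^{\rm smc}(\phi)-I(\phi)|\le\|\phi\|_\infty(2\epsilon+N^{-1/2})$ for every bounded $\phi$.*

*Proof.* Consider a step from $\pi$ to $\pi'=\pi_{j,s'}$, and let $P$ be the lazy Metropolis kernel for $\pi'$. Let $0\le f\le1$ depend on the data, and put $g=P^Tf$. The spectrum of $P$ lies in $[0,1]$, so

$$\pi'\big(g(I-P)g\big)\le\frac1{2T}.$$

Let $x\sim\pi'$ and $x'=x+\beta\zeta$. With probability at least $1-2\delta^2$, we have $|\Phi(x)|\le R$ and $|\zeta|\le R$. By (8), the acceptance probability is then at least $1/e$. Therefore

$$\mathbb E\big(g(x')-g(x)\big)^2\le\frac{2e}T+2\delta^2\le8\delta^2.$$

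Let $\hat g(x)=\mathbb E_\zeta g(x+\beta\zeta)$. Its gradient is $\beta^{-1}\mathbb E_\zeta[\zeta(g(x')-g(x))]$. Hence

$$\mathbb E(g-\hat g)^2\le8\delta^2,\qquad\mathbb E\,\mathcal E_{\pi'}(\hat g)\le8\delta^2/\beta^2.$$

Applying Theorem 1 to $\hat g$ gives

$$\mathbb E\sup_f\mathrm{Var}_{\pi'}(P^Tf)\le Cn^2b^2\delta^2/\kappa+2\delta_*.$$

On the event (10),

$$|\pi P^Tf-\pi'f|\le\pi\big(|g-\pi'g|\big)\le\delta+4(\mathrm{Var}_{\pi'}g)^{1/2}.$$

Thus $\mathbb E\|\pi P^T-\pi'\|_{\rm TV}\le C(nb\delta/\sqrt\kappa+\sqrt{\delta_*})$.

Prediction steps are exact, and Markov kernels contract total variation. The final error is therefore at most $J$ times this bound, and averaging over the bridges cannot increase it. The choice of $b$ makes the first resulting term at most $\epsilon/2$. Condition (23) does the same for the second. Each particle makes at most $JT$ Metropolis steps. The last claim follows because the particles are independent given the data. $\square$

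## 4. Scope of the Approach

### 4.1. Examples

*Detectable systems.* Let the linear model be a fixed pair $(F,A)$. Suppose that some gain $G$ makes $S_0=\sum_{l\ge0}\|(F-GA)^l\|$ finite. Write

$$v_i=(F-GA)v_{i-1}+GAv_{i-1}+(v_i-Fv_{i-1}).$$

Young's convolution inequality gives (4) for every $k$, with

$$\kappa^{-1}=1+(1+\|F\|^2)(1+\|G\|^2)S_0^2.$$

The matrix $F$ may be unstable. For measured inventories, $F=A=I$, we get $\kappa=1/5$.

*Arbitrary dynamics with accurate sensors.* Let $H_i(x)=x/\sigma$, and let the $M_i$ be any $\ell$-Lipschitz maps. Taking $F_i=0$ gives $\kappa=1$ and $\gamma=\ell\sigma$. Theorem 2 applies whenever $\ell\sigma\le c/\sqrt{\log(n/\epsilon)}$. The dynamics may be chaotic, nonsmooth and densely coupled. This is the regime in which [1, §4.3] finds linearized proposals most useful.

*Static problems.* For $k=0$ we have $\kappa=1$ for every $A_0$. The sensor gain then enters (23) only through a double logarithm.

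In these examples the posterior need not be log-concave. Adding a term $\gamma\omega^{-1}\sin(\omega\,\cdot)$ to a component of the nonlinearity changes its Lipschitz constant by at most $\gamma$, yet produces arbitrarily large second derivatives of both signs.

### 4.2. Necessity of a Logarithm

The exponent $1/\gamma^2$ in (22) has the right order. Take $k=0$ and $H_0(x)=\gamma|x|$ on the line, with $\gamma\le1$. For a large constant $K$, the event $z_0\ge K/\gamma$ has probability at least $e^{-CK^2/\gamma^2}$. On it the posterior has two symmetric modes, at distance at least $K$ and of width at most 1. A smoothed sign function, set to zero off this event, forces a remainder of that order.

In a large system such rare events occur in many coordinates. We now show that a later observation can single out these coordinates and place a hard problem on them.

**Theorem 3.** *For every $q\ge1$ there is a $K_q$ such that the following holds for arbitrarily large $n$. There is a family of models of size $n$, with $k=1$ and common $F_i,A_i$, that satisfies Assumptions 1 and 2 with*

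$$\kappa=\tfrac14,\qquad\gamma\le K_q(\log n)^{-1/4}.$$

*There is also a functional $\phi$ with $|\phi|\le1$. Every randomized algorithm that is given the data, $F_i$, $A_i$ and $\phi$, and that evaluates $M_i,H_i$ at most $n^q$ times, has $\mathbb E(\hat I-I(\phi))^2\ge1/2$ for some model in the family.*

*Proof.* Fix an odd $p>8q+4$, and let $r\to\infty$. Put

$$\gamma=80p(\log r)^{-1/4},\qquad\rho=\tfrac14\gamma\sqrt{\log r},\qquad\ell=10^4p^2r.$$

*Construction.* The state is $x=(h,o)$, with $h,o\in\mathbb R^{r\times r}$. Let $H_0=A_0=0$, $F_0x=(h,0)$ and $M_0(x)=(h,\gamma|h|)$, where the absolute value is entrywise. Let $\mathrm{cl}$ denote clipping to $[-1,1]$. For $1\le a\le r$, define

$$v_a(x)=\sum_l\min\Big\{1,\ r^3\big(o_{al}-\max_{l'\ne l}o_{al'}\big)_+\Big\}\,\mathrm{cl}(h_{al}/\rho).$$

At most one term in each sum is nonzero. Put $\theta=v/\max(|v|,\sqrt r/2)$. For an $\ell\times r^p$ matrix $W$ with independent standard normal entries, set

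$$H_1(x)=\big(r^4o,\ W\theta(x)^{\otimes p}\big),\qquad A_1x=(r^4o,0),\qquad\phi=v_1(x_1).$$

Then $n$ is of order $r^2$, and (4) holds with $\kappa=1/4$.

We use the Sudakov–Fernique inequality [25]: of two centered Gaussian processes, the one with larger increment variances has the larger expected supremum. For unit vectors, $|\otimes_ju_j-\otimes_ju_j'|^2\le\sum_j|u_j-u_j'|^2$. Hence

$$\mathbb E\sup|W(u_1\otimes\dots\otimes u_p)|\le\sqrt\ell+p\sqrt r.$$

By Gaussian concentration, this supremum is at most $2\sqrt\ell$ with probability $1-o(1)$. Our family consists of these $W$.

For such $W$, the map $v\mapsto W\theta^{\otimes p}$ is $400p^2$-Lipschitz. Its Lipschitz constant in $h$ is then at most $400p^2/\rho=\gamma/4$. In $o$ it is at most $800p^2r^3\le\gamma r^4/4$. So (3) holds. In the rest of the proof we average over the unconditioned $W$, which changes expectations by $o(1)$.

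*The selected coordinates are large.* Consider one row at time 1. With probability $1-o(1)$, its largest entry $t$ of $o$ is at least $\sqrt{\log r}$ and exceeds the others by $r^{-3}$. Given $o$, the corresponding $|h_{al}|$ at time 0 is a normal variable conditioned to be positive. Before conditioning, its mean is $\gamma t/(1+\gamma^2)\ge2\rho$ and its variance is at most 1. Since $\rho\to\infty$, we get $\mathbb P(|v_a|=1)\to1$.

Thus $|v|/\sqrt r\to1$ in probability, and $|\theta|=1$ with probability $1-o(1)$. Given $o$, the $v_a$ are independent and symmetric.

*The data are informative.* Let $w=\theta^{\otimes p}$, and let $Y=Ww+\nu$ be the last block of $z_1$. Let $\hat\theta$ maximize $\langle Y,Wu^{\otimes p}\rangle$ over unit vectors $u$. When $|\theta|=1$,

$$\langle Y,Wu^{\otimes p}\rangle=\langle Y,Ww\rangle\langle u,\theta\rangle^p+\langle Y,W(I-ww^T)u^{\otimes p}\rangle.$$

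The last term vanishes at $u=\theta$. Given $\theta$, $Ww$ and $\nu$, it is a centered Gaussian process. By Sudakov–Fernique, its expected supremum is at most $|Y|\sqrt{pr}$.

With probability $1-o(1)$, we have $\langle Y,Ww\rangle\ge\ell/2$ and $|Y|\le2\sqrt\ell$. Hence

$$\mathbb E\big(1-\langle\hat\theta,\theta\rangle^p\big)\le0.04+o(1).$$

Because $p$ is odd, $1-y\le2(1-y^p)$ on $[-1,1]$. So $\mathbb E\langle\hat\theta,v\rangle\ge0.9\sqrt r$ for large $r$. The Cauchy–Schwarz inequality and the exchangeability of the rows give

$$\mathbb E\,I(\phi)^2=r^{-1}\,\mathbb E\big|\mathbb E[v\mid z,W]\big|^2\ge0.81.\tag{24}$$

*Few evaluations are uninformative.* We allow the algorithm to ask for $We$ for any tensor $e$. We may assume that its queries $e_1,e_2,\dots$ are orthonormal. Put $g_j=We_j$ and $w_j=\langle w,e_j\rangle$.

We compare the true experiment with a null one, in which $Y$ is replaced by an independent $\mathcal N(0,2I)$ vector. Condition on the states, with $|\theta|=1$. The law of $Y$ is the same in both experiments. Given the past, $g_j$ is standard normal in the null experiment. In the true one, Gaussian conditioning gives it the law

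$$\mathcal N\Big(\frac{w_jY_j}{\sigma_j^2},\ \Big(1-\frac{w_j^2}{\sigma_j^2}\Big)I\Big),\qquad Y_j=Y-\sum_{i<j}w_ig_i,\quad\sigma_j^2=2-\sum_{i<j}w_i^2\ge1.$$

These two laws are within $|w_j||Y_j|+\ell w_j^2$ in total variation.

In the null experiment $\mathbb E|Y_j|^2\le3\ell$, and $e_j$ is independent of $\theta$ given $o$. Let $\theta'$ be a conditionally independent copy of $\theta$. Sign symmetry, the bound $|\theta_a|\le2/\sqrt r$ and Khintchine's inequality give

$$\mathbb E[w_j^2\mid o]\le\big\|\mathbb E[ww^T\mid o]\big\|_{\rm HS}=\mathbb E\big[\langle\theta,\theta'\rangle^{2p}\mid o\big]^{1/2}\le(8p/r)^{p/2}.$$

Coupling one query at a time shows that the experiments are within

$$o(1)+2\ell n^q(8p/r)^{p/4}=o(1)$$

in total variation.

We may assume $|\hat I|\le1$. In the null experiment $\mathbb E[\hat I\phi]=0$, because $\mathbb E[\phi\mid o]=0$. In the true one, therefore, $\mathbb E[\hat I\,I(\phi)]=\mathbb E[\hat I\phi]=o(1)$. With (24), this gives $\mathbb E(\hat I-I(\phi))^2\ge0.81-o(1)$. Some $W$ in the family thus has error at least $1/2$. $\square$

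## 5. Conclusion

We have examined how much nonlinearity a Kalman-preconditioned sequential sampler can tolerate in high dimension. For additive Gaussian noise, a detectable linear reference and data from the model, a Lipschitz deviation of order $(\log n)^{-1/2}$ is tolerable. Under this condition every bounded functional of the trajectory can be estimated at polynomial cost. A deviation much larger than $(\log n)^{-1/4}$ can defeat every polynomial black-box method.

The guarantee is one of complexity, and the degree of the polynomial is large. The method moves whole trajectories, so it is not the one-pass importance sampler of [1]. Truncated noise and misspecified data are not covered. The exact exponent of the logarithm in the tractability threshold remains open.
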